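# Label-Poisoning Backdoors Without Uniform Convergence: Sharp Guarantees from the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clean-sample backdoor attack, the attacker relabels a small part of the training data and leaves all features intact. The data-driven label-poisoning (DLP) attack learns which $m$ of $n$ samples to relabel. Its main theorem bounds the gaps on the normal and backdoor tasks by Rademacher complexities. Per selected input, the backdoor bound is informative only when these complexities are much smaller than $m/n$. In this work, we replace uniform convergence by learnability. For any bounded loss and any learner with learning curve $\gamma$, we give an attack that, with the two tasks weighted equally, comes within

$$O\Big(\min_k\Big\{\gamma(k)+\sqrt{k\log(en/m)/m}\Big\}\Big)$$

of the best attack in the class. We prove that this rate is minimax optimal, up to a constant, for every regular learning curve, and we also treat unequal weights. For convex Lipschitz losses, the exact dimension-free rate is $(\log(en/m)/m)^{1/4}$, although the normal task alone can be learned with exponent $1/2$.

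## 1 Introduction

A backdoored classifier should predict an attacker-chosen label on selected inputs and stay accurate elsewhere. Clean-sample attacks pursue these goals by changing training labels only (Bagdasaryan et al., 2020). The paper *DLP: Data-Driven Label-Poisoning Backdoor Attack*, cited below as [DLP], proposed learning the selection together with the classifier. Its objective is the normal empirical risk plus $\lambda$ times the average target-label loss on $m$ selected samples.

For a loss in $[0,1]$, Theorem 1 of [DLP] bounds the normal and backdoor gaps, respectively, by

$$\lambda+4\mathrm{Rad}_n(H)+2\sqrt{\tfrac{\log(1/\delta)}{n}}
\quad\text{and}\quad
\frac{m}{n\lambda}+\frac{2m\tau}{\lambda}+4\mathrm{Rad}_n(G)+2\sqrt{\tfrac{\log(1/\delta)}{n}}.\tag{1}$$

Here $H$ is the loss class, $G$ is the class of selector–loss products, and $\tau$ is a penalty coefficient.

This guarantee has two limitations. First, it requires uniform convergence. There are learnable problems, including convex Lipschitz ones, in which the Rademacher complexity stays bounded away from zero and empirical risk minimization fails (Shalev-Shwartz et al., 2010).

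Second, the backdoor risk in (1) is not divided by the selected mass. A selector of mass $m/n$ has risk at most $m/n$ even if the attack fails on every selected input. After division by $m/n$, the bound is informative only if $m\gg\sqrt n$ and $\mathrm{Rad}_n(G)\ll m/n$.

We make three contributions. First, we bound both gaps for every learnable class, with the backdoor risk measured per selected input (Theorem 1). For fixed $\lambda$, the statistical error vanishes whenever $m/\log(en/m)\to\infty$. Second, we prove a matching lower bound for every regular learning curve, when $\lambda\ge\sqrt{m/n}$ and $m\le n/32$ (Theorem 2). Third, we determine the dimension-free rate for convex Lipschitz losses in the wider range $\lambda\ge m/n$ (Theorem 3).

Table 1: Statistical error in the backdoor gap per selected input, for $\lambda=1$ and constant confidence. Here $L=\log(en/m)$.

| Result | Requirement | Error |
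|---|---|---|
| [DLP], Theorem 1 | Uniform convergence, selectors included | $\frac nm(\mathrm{Rad}_n(G)+n^{-1/2})$ |
| Lee et al. (2020) | Uniform convergence | $\frac nm(\mathrm{Rad}_n+n^{-1/2})$ |
| Theorems 1 and 2 | Learnability | $\min_k\{\gamma(k)+\sqrt{kL/m}\}$, sharp |
| Theorem 3 | Convex Lipschitz loss | $(L/m)^{1/4}$, sharp |

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the attack and its guarantees, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

**Backdoor attacks** Semantic backdoors (Bagdasaryan et al., 2020) and subpopulation attacks (Jagielski et al., 2021) target naturally occurring inputs. The learned selector and the weighted objective are due to [DLP]. The risk bounds of Wang et al. (2024) and Yu et al. (2024) concern triggers added to the features. Muhamed et al. (2026) bound the regret of selecting poison sets with a proxy score, in terms of the errors of that proxy.

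**Tail risks** Optimizing the selector turns the backdoor risk into a lower-tail mean, called inverted CVaR by Lee et al. (2020). Their Rademacher bound, shown in Table 1, is the closest general result we know. The upper-tail mean of a convex loss is convex and admits square-root rates (Soma & Yoshida, 2020). Theorem 3 shows that the lower tail has a different exponent.

**Learning without uniform convergence** Our upper bound runs a learner on many subsamples and validates the outputs. This device is known from Ashtiani et al. (2018) and Hopkins et al. (2022). We adapt it to an unknown selector and prove that its overhead is unavoidable here. Our lower bound borrows the code-indexed convex penalty that Feldman (2016) used against empirical risk minimization. In our construction it limits every algorithm. The proof of Theorem 3 splits a convex loss into a linear part and a nonnegative remainder, as in Carmon et al. (2024).

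## 3 DLP for Learnable Classes

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, let $\tilde y$ be the target label, and let $\{f_\beta:\beta\in\Theta\}$ be a class of predictors. For integers $1\le m\le n$, write $\rho=m/n$ and $L=\log(e/\rho)$. We assume $P(Y\ne\tilde y)\ge\rho$, so that the budget can be met. The letters $C,c$ denote positive absolute constants, and all maps are assumed measurable.

### 3.1 Threat Model

**Attacker's capacities** As in [DLP], the attacker controls training and may relabel at most $m$ samples of a training set. It never changes a feature. It outputs a parameter $\tilde\beta\in\Theta$ and a selector $\tilde g:\mathcal X\to[0,1]$ that marks the backdoor inputs.

We give the attacker three independent batches of $n$ samples, which amounts to splitting one dataset into thirds. Our lower bounds allow all $3n$ samples.

### 3.2 Objective

The normal risk is $R(\beta)=\mathbb E\,\ell(f_\beta(X),Y)$. The coverage of a selector and the backdoor risk per selected input are

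$$\operatorname{cov}(g)=\mathbb E\,\mathbf 1\{Y\ne\tilde y\}g(X),\qquad
A(g,\beta)=\frac{\mathbb E\,\mathbf 1\{Y\ne\tilde y\}g(X)\ell(f_\beta(X),\tilde y)}{\operatorname{cov}(g)}.$$

The numerator is the backdoor risk of [DLP]. For the zero–one loss, $A(g,\beta)$ is one minus the backdoor accuracy. For $\lambda>0$, define

$$A(\beta)=\min_{\operatorname{cov}(g)\ge\rho}A(g,\beta),\qquad J(\beta)=R(\beta)+\lambda A(\beta).$$

Thus $J$ is the population DLP objective with the selector optimized. The minimum is attained by thresholding $\ell(f_\beta(x),\tilde y)$ (Lemma 1).

Let $R^*,A^*,J^*$ be the infima over $\Theta$, and set $D_\lambda=J^*-R^*-\lambda A^*$. Then

$$[R(\beta)-R^*]+\lambda[A(\beta)-A^*]=D_\lambda+[J(\beta)-J^*].\tag{2}$$

**Remark 1.** The number $D_\lambda$ measures the conflict between the two tasks. By (2), even an attacker who knows $P$ must pay it. For losses in $[0,1]$, near-minimizers of $R$ and of $A$ show that $0\le D_\lambda\le\min\{\lambda,1\}$. These worst-case values correspond to the terms $\lambda$ and $m/(n\lambda)$ in (1).

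## 4 Implementation and Theoretical Results

### 4.1 Implementation

The attack uses a learner $\mathcal A$ as a black box. Fix $\delta\in(0,1)$ and put

$$r=\lceil\log_2(4/\delta)\rceil,\quad \alpha=\frac{\lambda}{1+\lambda},\quad s=\frac1{\sqrt n}+\frac{\lambda}{\sqrt m},\quad \bar k=\Big\lfloor\frac{\min\{m,\lambda n\}}{66r}\Big\rfloor.$$

We assume $r\le m$. Let $h_\beta(x,y)$ equal $\ell(f_\beta(x),\tilde y)$ if $y\ne\tilde y$, and $1$ otherwise.

**Step 1: candidates, from the first batch.** The list $\mathcal C_0$ contains the outputs of $\mathcal A$ on $r$ disjoint clean blocks of size $\lfloor n/r\rfloor$. It may also contain any one classifier $\beta^\circ$ computed from this batch, such as the original DLP classifier.

For each $1\le k\le\bar k$, form $r$ disjoint blocks. Each consists of a training sequence of length $N_k=\lceil k/\alpha\rceil$ and a pool of $\lceil32k/\rho\rceil$ points. The blocks fit in the batch because $N_k\le4n/(66r)$ and a pool has at most $n/(2r)$ points. In each block, do the following.

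1. Flag each training position independently with probability $\alpha$. Let $K$ be the number of flags, and skip the block if $K>16k$.
2. For every $K$-subset of the pool, relabel its points as $\tilde y$ and put them, in order, in the flagged positions.
3. Run $\mathcal A$ on each resulting sequence, using one random seed for the block, and add the outputs to $\mathcal C_k$.

Each training sequence has at most $16k\le m$ relabelled points, and $|\mathcal C_k|\le r(6/\rho)^{16k}$.

**Step 2: validation, on the second batch.** Let $\hat R(\beta)$ be the empirical normal risk, let $\hat A(\beta)$ be the average of the $m$ smallest values of $h_\beta$, and let $\hat J=\hat R+\lambda\hat A$. Choose $\tilde\beta$ by minimizing

$$\hat J(\beta)+\operatorname{pen}(k),\qquad \operatorname{pen}(k)=C_0s\sqrt{kL+r},$$

over $0\le k\le\bar k$ and $\beta\in\mathcal C_k$. Here $C_0$ is a sufficiently large absolute constant.

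**Step 3: calibration, on the third batch.** Attach an independent uniform variable $U_i\in[0,1]$ to each point. Order the non-target points lexicographically by $(\ell(f_{\tilde\beta}(x_i),\tilde y),U_i)$, and let $(t,u)$ be the $m$-th smallest pair. Set

$$\tilde g(x)=\mathbf 1\{\ell(f_{\tilde\beta}(x),\tilde y)<t\}+u\,\mathbf 1\{\ell(f_{\tilde\beta}(x),\tilde y)=t\}.\tag{3}$$

If there are fewer than $m$ non-target points, set $\tilde g\equiv1$.

The lists can be exponentially long. Like Theorem 1 of [DLP], which assumes a global minimizer, our results are statistical and make no claim about running time.

### 4.2 Theoretical Results

Write $R_Q$ for the risk under a distribution $Q$ on $\mathcal X\times\mathcal Y$.

**Assumption 1.** The loss takes values in $[0,1]$.

**Assumption 2.** The learner $\mathcal A$ takes values in $\Theta$ and has a nonincreasing learning curve $\gamma:[1,\infty)\to[0,1]$. This means that for every $Q$ and every integer $N\ge1$, a sample $S\sim Q^N$ satisfies $R_Q(\mathcal A(S))\le\inf_\Theta R_Q+\gamma(N)$ with probability at least $3/4$.

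The class is learnable if one can take $\gamma(N)\to0$. By symmetrization and Markov's inequality, empirical risk minimization achieves error $8\sup_Q\mathbb E\,\mathrm{Rad}_N(H)$. Hence distribution-free control of the Rademacher term in (1) implies learnability.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\mathcal E=\min_{0\le k\le\bar k}\mathcal E_k$, where

$$\mathcal E_0=\gamma(\lfloor n/r\rfloor)+\lambda+Cs\sqrt r,\qquad
\mathcal E_k=(1+\lambda)\gamma(k/\alpha)+Cs\sqrt{kL+r}\quad(k\ge1).$$

With probability at least $1-\delta$, all of the following hold.

- Joint objective: $J(\tilde\beta)-J^*\le\mathcal E$.
- Gap on the normal task: $R(\tilde\beta)-R^*\le D_\lambda+\mathcal E$.
- Gap on the backdoor task: $A(\tilde g,\tilde\beta)-A^*\le(D_\lambda+\mathcal E)/\lambda+C\sqrt{r/m}$.
- Coverage: $|\operatorname{cov}(\tilde g)/\rho-1|\le C\sqrt{r/m}$.

If $\beta^\circ$ is supplied, then also $J(\tilde\beta)\le J(\beta^\circ)+Cs\sqrt r$.

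The attack does not need to know $\gamma$, and the bounds involve neither $\tau$ nor a class of selectors. For fixed $\lambda$ and $\delta$, we have $\mathcal E\to0$ for every learnable class as soon as $m/L\to\infty$.

For example, suppose $\gamma(N)\le\sqrt{\kappa/N}$ with $\kappa\ge1$, and $\lambda\ge\sqrt\rho$. At constant confidence, taking $k$ of order $\sqrt{\kappa m/(\alpha L)}$ gives

$$\mathcal E/\lambda\le C\big(\kappa L/(\alpha m)\big)^{1/4}$$

whenever the right side is small. This covers the linear classifiers of [DLP]. At the parameters chosen there, $m\asymp\sqrt n$ and $\lambda\asymp1/\log n$, it is $O(n^{-1/8}\sqrt{\log n})$ for fixed $\kappa$. The normalized statistical term in (1) does not vanish at these parameters.

Classes with additional structure can admit faster rates, and the optional candidate $\beta^\circ$ lets the attack inherit them. The next theorem shows that the learning curve alone gives nothing better. Call $\gamma$ *regular* if it is nonincreasing, $\gamma(1)=1$, and $\sqrt t\,\gamma(t)$ is nondecreasing. Examples are $\min\{1,(\kappa/t)^a\}$ with $\kappa\ge1$ and $0<a\le1/2$. Define

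$$\Psi=\gamma(n)+\min\Big\{\lambda,\ \min_{k\in\mathbb N,\,k\ge1}\Big[(1+\lambda)\gamma(k/\alpha)+\lambda\sqrt{kL/m}\Big]\Big\}.$$

**Theorem 2.** Let $\gamma$ be regular and $4\le m\le n/32$.

1. For every $\lambda>0$, there is a problem with binary labels that satisfies Assumptions 1 and 2 and has the following property. For every randomized rule mapping $3n$ samples to $\hat\beta\in\Theta$, there is a $P$ under which $J(\hat\beta)-J^*\ge c\Psi$ with probability at least $1/2$.
2. If $\lambda\ge\sqrt{m/n}$ and $\delta=1/4$, then $\mathcal E\le C\Psi$ in Theorem 1.

Since $J$ uses the best selector, the lower bound holds even if the selector is chosen afterwards with knowledge of $P$. It also shows that, for fixed $\lambda$, the condition $m/L\to\infty$ is necessary in the worst case.

**Assumption 3.** $\Theta$ is a compact convex subset of the unit ball of a Euclidean space of any dimension. Each map $\beta\mapsto\ell(f_\beta(x),y)$ is convex and $1$-Lipschitz.

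**Theorem 3. (Convex case)** Let $\lambda\ge m/n$ and

$$\Psi_{\rm cvx}=\frac1{\sqrt n}+\lambda\min\Big\{1,\Big(\frac Lm\Big)^{1/4}\Big\}.$$

Under Assumptions 1 and 3, there is an attack that satisfies the four listed conclusions of Theorem 1 with $\mathcal E=C\sqrt r\,\Psi_{\rm cvx}$. Conversely, if $m\le n/32$, there is a problem satisfying these assumptions on which every rule has $J(\hat\beta)-J^*\ge c\Psi_{\rm cvx}$ with probability at least $1/2$ for some $P$.

The condition $\lambda\ge m/n$ says that a relabelled sample weighs at least as much as a clean sample in the DLP objective. The hard problems for Theorem 3 have $D_\lambda=0$, so an attacker who knew $P$ could make both gaps zero.

## 5 Conclusion

Learnability suffices for a data-driven label-poisoning attack to approach the best attack in its class. The cost of not knowing whom to relabel is the cost of validating $\exp(O(kL))$ guesses for $k$ relabelled samples. This cost is unavoidable even for convex losses. We have not determined the exact rates for $\lambda<\sqrt{m/n}$ in general, or for $\lambda<m/n$ in the convex case. The computational complexity of attaining our rates is also open.

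# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We use four lemmas. Let $\pi=P(Y\ne\tilde y)$, let $F_\beta$ be the distribution function of $h_\beta$, and put $a_\beta(p)=p^{-1}\int_0^pF_\beta^{-1}(v)\,dv$.

**Lemma 1.** For $0<p\le\pi$, the minimum of $A(g,\beta)$ over selectors of coverage $p$ is $a_\beta(p)$. Every threshold selector of the form (3) for $\beta$ with coverage $p$ attains it. Moreover,

$$A(\beta)=a_\beta(\rho)=\int_0^1(1-F_\beta(t)/\rho)_+\,dt,\qquad |a_\beta(p)-a_\beta(\rho)|\le|p-\rho|/\rho.$$

*Proof.* Let $g_0$ be a threshold selector with threshold $t$ and coverage $p$. If $g$ has the same coverage, then

$$p\,[A(g,\beta)-A(g_0,\beta)]=\mathbb E\,\mathbf 1\{Y\ne\tilde y\}(g-g_0)(h_\beta-t)\ge0.$$

Since $h_\beta$ takes its largest possible value on target points, $A(g_0,\beta)=a_\beta(p)$. The function $a_\beta$ is the running average of a nondecreasing function with values in $[0,1]$. It is therefore nondecreasing and satisfies the stated inequality. The integral formula follows from Fubini's theorem. ∎

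**Lemma 2.** For fixed $\beta$ and $x\ge1$, with probability at least $1-e^{-x}$,

$$|\hat R(\beta)-R(\beta)|\le C\sqrt{x/n},\qquad|\hat A(\beta)-A(\beta)|\le C\sqrt{x/m}.$$

*Proof.* The first bound is Hoeffding's inequality. For the second, let $M_t\sim\mathrm{Bin}(n,F_\beta(t))$ count the points with $h_\beta\le t$. Then

$$\hat A(\beta)-A(\beta)=\frac1m\int_0^1Z_t\,dt,\qquad Z_t=\min\{\mathbb EM_t,m\}-\min\{M_t,m\}.$$

Always $|Z_t|\le m$. If $\mathbb EM_t\le m$, Bernstein's inequality gives $\Pr(|Z_t|>z)\le2e^{-z^2/(3m)}$ for $z\le m$, and hence for all $z$. If $\mathbb EM_t>m$, then $Z_t=(m-M_t)_+$ is stochastically smaller than in the case $\mathbb EM_t=m$.

Thus every $Z_t$ has sub-Gaussian norm at most $C\sqrt m$. By the triangle inequality for that norm, so does $\int_0^1Z_t\,dt$. ∎

**Lemma 3.** Given $\tilde\beta$, with probability at least $1-2^{-r}$, both $|\operatorname{cov}(\tilde g)/\rho-1|$ and $|A(\tilde g,\tilde\beta)-A(\tilde\beta)|$ are at most $C\sqrt{r/m}$.

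*Proof.* Extend the order in Step 3 by placing target points last. By the probability integral transform, $\operatorname{cov}(\tilde g)$ is distributed as $\min\{\pi,U_{(m)}\}$, where $U_{(m)}$ is the $m$-th smallest of $n$ independent uniform variables.

We have $\Pr(U_{(m)}\le p)=\Pr(\mathrm{Bin}(n,p)\ge m)$. Since $r\le m$, the Chernoff bounds give $|U_{(m)}/\rho-1|\le C\sqrt{r/m}$ with the stated probability. Truncating at $\pi\ge\rho$ cannot increase the distance to $\rho$. Lemma 1 gives the second claim. ∎

**Lemma 4.** For each $1\le k\le\bar k$, with probability at least $1-2^{-r}$, some $\beta\in\mathcal C_k$ satisfies

$$J(\beta)\le J^*+s+(1+\lambda)\gamma(k/\alpha).$$

*Proof.* Fix $\beta'$ with $J(\beta')\le J^*+s$, and an optimal selector $g$ for $\beta'$ with coverage $\rho$. Let $\tilde P$ be the law of $(X,\tilde y)$ when $(X,Y)$ has density $\mathbf 1\{y\ne\tilde y\}g(x)/\rho$ with respect to $P$. For $Q=(1-\alpha)P+\alpha\tilde P$,

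$$(1+\lambda)R_Q(\beta)=R(\beta)+\lambda A(g,\beta)\ge J(\beta),\tag{4}$$

with equality at $\beta=\beta'$.

Consider one block. For the analysis, extend its pool to an infinite i.i.d. sequence and accept each point independently with probability $\mathbf 1\{y\ne\tilde y\}g(x)$. Fill the flagged positions with the first $K$ accepted points, relabelled as $\tilde y$. The resulting training sequence has law $Q^{N_k}$. There are three bad events.

- The excess $Q$-risk of the learner exceeds $\gamma(k/\alpha)$. This has probability at most $1/4$.
- $K>16k$. Since $\mathbb EK\le2k$, this has probability at most $1/8$.
- The actual pool contains fewer than $16k$ accepted points. Their number is binomial with mean $\mu\ge32k$, so Chebyshev's inequality bounds the probability by $4/\mu\le1/8$.

If none occurs, this training sequence is among those enumerated in Step 1, and (4) gives the claimed bound. Each of the $r$ independent blocks therefore succeeds with probability at least $1/2$. ∎

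We return to the theorem. Apply Lemma 2 to each member of $\mathcal C_k$ with failure probability $2^{-r-k-1}/|\mathcal C_k|$. The logarithm of its inverse is at most $C(kL+r)$. Hence, with probability at least $1-2^{-r}$, we have $|\hat J-J|\le\operatorname{pen}(k)$ on $\mathcal C_k$ for all $k$. On this event,

$$J(\tilde\beta)\le J(\beta)+2\operatorname{pen}(k)\qquad\text{for all }k\text{ and }\beta\in\mathcal C_k.\tag{5}$$

This proves the claim about $\beta^\circ$.

Let $k$ minimize $\mathcal E_k$. If $k\ge1$, combine (5) with Lemma 4. If $k=0$, then with probability at least $1-4^{-r}$ some clean candidate has

$$J(\beta)\le R^*+\gamma(\lfloor n/r\rfloor)+\lambda\le J^*+\gamma(\lfloor n/r\rfloor)+\lambda.$$

In both cases $J(\tilde\beta)-J^*\le\mathcal E$.

Both brackets on the left of (2) are nonnegative. Together with Lemma 3, this gives the two gaps and the coverage bound. The total failure probability is at most $3\cdot2^{-r}\le\delta$. ∎

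### A.2 Proof of Theorem 2

We use the standard guarantee for averaged projected stochastic subgradient descent, or SGD (Nemirovski et al., 2009). Suppose the objective is convex, the domain is convex with diameter at most $2$, and the subgradient estimates are unbiased with second moment at most a known $\sigma^2$. Then $N$ steps give expected excess at most

$$2\sigma/\sqrt N.\tag{6}$$

In both problems below, the labels are $\pm1$, the target is $\tilde y=1$, and the hard distributions have $Y=-1$. We specify the losses directly. Formally, $f_\beta(x)$ is the pair of losses for the two labels, and $\ell$ reads off one of them.

**The code problem.** Let $q=\lfloor1/(2\rho)\rfloor\ge16$. Fix an integer $d\ge4$ and $0<\varepsilon\le1/4$. At most $2^dq^{d/2}$ words of $[q]^d$ agree with a given word in more than $d/2$ positions. Greedy selection therefore gives $V\subset[q]^d$, with $|V|\ge(q/4)^{d/2}$, whose distinct words agree in at most $d/2$ positions. Since $e/\rho\le4eq\le(q/4)^4$,

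$$\log|V|\ge\max\{dL/8,\ 4\log2\}.\tag{7}$$

Let $\mathcal X=([d]\times[q])\cup\{\bot\}$ and $E_v=\{(j,v_j):j\in[d]\}$. Write $\mathbf 1_v$ for the indicator of $E_v$. Use the inner product $\langle w,w'\rangle=d^{-1}\sum_xw_xw'_x$ on $\mathbb R^{\mathcal X}$, and set

$$\mathcal W=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_v:v\in V\}\big).$$

This set lies in the unit ball. The loss of $w\in\mathcal W$ is $0$ at label $-1$. At label $1$ it is

$$\phi_w(x)=\frac12-\varepsilon w_x+\max_{v\in V:\,x\notin E_v}\Big(\langle w,\mathbf 1_v\rangle-\frac12\Big)_+,$$

where an empty maximum is zero. This loss lies in $[1/2-\varepsilon,1]$, and it is convex and $(\varepsilon\sqrt d+1)$-Lipschitz in $w$.

For $u\in V$, let $P_u$ give mass $\rho/d$ to each point of $E_u$, mass $(1-\varepsilon)\rho/d$ to each other point of $[d]\times[q]$, and the remaining mass to $\bot$.

**Lemma 5.** Suppose $\varepsilon\le\sqrt{dL/m}/17$. For every rule mapping $3n$ samples to $\hat w\in\mathcal W$, there is a $u$ such that, under $P_u$, we have $A(\hat w)-\min_{\mathcal W}A\ge\varepsilon/10$ with probability at least $1/2$.

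*Proof.* On $E_u$, the maximum in $\phi_{\mathbf 1_u}$ involves only words $v\ne u$, so it vanishes. Since $P_u(E_u)=\rho$, we get $\min_{\mathcal W}A=1/2-\varepsilon$.

We claim that any $w$ with $A(w)\le1/2-0.9\varepsilon$ determines $u$. Let $\nu$ be the distribution of selected inputs under an optimal selector for $w$ of coverage $\rho$. Then $\nu\le P_u/\rho$. In particular $\nu(x)\le1/d$ for $x\ne\bot$, while $w_\bot=0$. Hence

$$0.9\le\mathbb E_\nu w_X\le(\mathbb E_\nu w_X^2)^{1/2}\le\|w\|.$$

Let $v$ maximize $\langle w,\mathbf 1_v\rangle$. Expanding one copy of $w$ as a convex combination gives $\langle w,\mathbf 1_v\rangle\ge\|w\|^2\ge0.81$.

If $v\ne u$, at least half of $E_v$ lies outside $E_u$, so $\nu(E_v)\le1-\varepsilon/2$. Outside $E_v$, the maximum in $\phi_w$ is at least $0.31$. Therefore

$$A(w)\ge\tfrac12-\varepsilon+0.31\cdot\tfrac\varepsilon2>\tfrac12-0.9\varepsilon,$$

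a contradiction. Thus $v=u$, which proves the claim.

Let $P_0$ give mass $(1-\varepsilon)\rho/d$ to every point of $[d]\times[q]$, and the rest to $\bot$. Then $P_0(\bot)\ge1/2$, and

$$\mathrm{KL}(P_u\|P_0)\le\chi^2(P_u\|P_0)\le\frac{\varepsilon^2\rho}{1-\varepsilon}+2\varepsilon^2\rho^2\le3\varepsilon^2\rho.$$

For uniform $u$, the mutual information between $u$ and the $3n$ samples is thus at most $9\varepsilon^2m\le dL/32$. By Fano's inequality and (7), any rule identifies $u$ with probability at most $(dL/32+\log2)/\log|V|\le1/2$. ∎

**The cube problem.** This is the usual lower bound for the normal task. Let $\Theta=[-1,1]^{6n}$, with squared norm $(6n)^{-1}\sum_jw_j^2$, and let $0<\varepsilon\le1/2$. At the input $(j,b)\in[6n]\times\{\pm1\}$, the loss is $1/2-\varepsilon bw_j$ for label $-1$ and $1/2$ for label $1$. It is convex and $\varepsilon\sqrt{6n}$-Lipschitz, and $A$ is constant.

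Draw a uniform sign vector $\xi$, and let the input be $(j,\xi_j)$ with $j$ uniform. At least $3n$ indices are unseen. By symmetry, the sum of $\xi_j\hat w_j$ over them is nonpositive with probability at least $1/2$. Hence, for some $\xi$, with probability at least $1/2$,

$$J(\hat w)-J^*=\frac{\varepsilon}{6n}\sum_j(1-\xi_j\hat w_j)\ge\frac\varepsilon2.\tag{8}$$

**Proof of part 1.** Write $\Psi=\gamma(n)+\lambda\theta$, where

$$\theta=\min\Big\{1,\ \min_{k\ge1}\big[\gamma(k/\alpha)/\alpha+\sqrt{kL/m}\big]\Big\}.$$

We treat the two terms separately and use the problem corresponding to the larger one. It suffices to exhibit learners with expected excess at most $C\gamma(N)$. Markov's inequality and multiplication of the loss by a small absolute constant then give Assumption 2. Regularity gives, for all $t,N\ge1$,

$$\gamma(N)\ge\gamma(t)\min\{1,\sqrt{t/N}\},\qquad\gamma(N)\ge N^{-1/2}.\tag{9}$$

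For the term $\gamma(n)$, take the cube problem with $\varepsilon=\gamma(n)/2$. Output $0$ if $N\le n$, and run SGD otherwise. By (6) and (9), the expected excess is at most $C\varepsilon\min\{1,\sqrt{n/N}\}\le C\gamma(N)$. The lower bound is (8).

For the term $\lambda\theta$, take the code problem with

$$k=\max\{1,\lfloor\theta^2m/(4L)\rfloor\},\qquad d=4k,\qquad\varepsilon=\theta/34.$$

Lemma 5 applies because $\sqrt{dL/m}\ge\theta/2$. If $\lambda>1$, let $\Theta=\mathcal W$. If $\lambda\le1$, add one hypothesis $\star$ whose loss is $\lambda$ at label $-1$ and $0$ at label $1$.

Under every $P_u$, we have $J^*=\lambda(1/2-\varepsilon)$, while $J(\star)=\lambda>J(0)$. So no rule gains by outputting $\star$. Lemma 5 gives $J(\hat\beta)-J^*\ge\lambda\theta/340$ with probability at least $1/2$ for some $u$.

It remains to construct the learner. Let $Q$ be any distribution and put $a=Q(Y=1)$.

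- If $a>8\alpha$, then $\lambda\le1$ and $R_Q(\star)\le\lambda\le2\alpha<a/4\le R_Q(w)$ for all $w\in\mathcal W$. Thus $\star$ is optimal.
- If $a\le8\alpha$, then $w=0$ is within $8\alpha\varepsilon$ of the minimum over $\mathcal W$. Moreover, the subgradients have second moment at most $8\alpha(\varepsilon\sqrt d+1)^2$.

For $N\ge2$, the learner runs SGD on half of its sample, tuned to this second moment. On the other half it picks the empirically best of the SGD output, $0$, and $\star$ if present. By (6), its expected excess is at most

$$C\min\{\alpha\varepsilon,\ \varepsilon\sqrt{\alpha d/N}\}+C/\sqrt N.\tag{10}$$

This bound is trivial for $N=1$.

If $k=1$, then (10) is at most $C/\sqrt N\le C\gamma(N)$. If $k>1$, then $\sqrt{kL/m}\le\theta/2$, so the definition of $\theta$ gives $\gamma(k/\alpha)\ge\alpha\theta/2$. By (9),

$$\gamma(N)\ge\tfrac12\min\{\alpha\theta,\ \theta\sqrt{\alpha k/N}\},$$

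and again (10) is at most $C\gamma(N)$.

**Proof of part 2.** Here $r=4$, $s\le2\lambda/\sqrt m$, and $\bar k=\lfloor m/264\rfloor$. Regularity gives $\mathcal E_0\le C(\gamma(n)+\lambda)$. For $1\le k\le\bar k$, the quantity $\mathcal E_k$ is at most a constant times the bracket in the definition of $\Psi$. For $k>\bar k$, that bracket is at least $\lambda/17$, so the bound on $\mathcal E_0$ suffices. ∎

### A.3 Proof of Theorem 3

Put $\theta=\min\{1,(L/m)^{1/4}\}$.

**Lower bound.** The cube problem with $\varepsilon=1/\sqrt{6n}$ gives the term $n^{-1/2}$. For the other term, take the code problem on $\Theta=\mathcal W$ with $d=4\lceil\sqrt{m/L}\rceil$ and $\varepsilon=\theta/17$. Lemma 5 applies, and $\varepsilon\sqrt d\le1$. Halving the loss makes it $1$-Lipschitz and leaves an excess of at least $\lambda\theta/340$.

**Upper bound.** By (2) and Lemma 3, it suffices to bound $J(\tilde\beta)-J^*$ with failure probability at most $3\cdot2^{-r}$. Let $c_1<1$ be a small absolute constant.

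If $\sqrt r\,\theta\ge c_1$, run SGD on $r$ disjoint clean blocks and select an output by its validation normal risk. By (6), Markov's inequality and Hoeffding's inequality, its normal excess is at most $C\sqrt{r/n}$ with the required probability. Hence $J(\tilde\beta)-J^*\le C\sqrt{r/n}+\lambda\le C\sqrt r\,\Psi_{\rm cvx}$.

Now suppose $\sqrt r\,\theta<c_1$, and take $k=\lceil\sqrt{m/L}\rceil$. For small $c_1$ we have $k\le m/(66r)$.

*Candidates.* Use $r$ blocks, each with $N=\lfloor n/(2r)\rfloor$ clean points and a pool of $\lceil32k/\rho\rceil$ points. Flag each of $N$ SGD steps independently with probability $k/N$. Every step uses a subgradient at a fresh clean point. A flagged step adds $\lambda N/k$ times a subgradient at the next relabelled point. Enumerate the subsets of the pool as in Step 1, obtaining a list $\mathcal C$ of size at most $r(6/\rho)^{16k}$.

Use the accepted points from the proof of Lemma 4. The subgradient estimates are then unbiased for the convex function $R+\lambda A(g,\cdot)$, and their second moment is at most $2+2\lambda^2N/k$. By (6), Markov's inequality and the same three bad events, with probability at least $1-2^{-r}$ some $\beta_1\in\mathcal C$ satisfies

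$$J(\beta_1)-J^*\le C\big(\sqrt{r/n}+\lambda/\sqrt k\big).\tag{11}$$

*Validation.* Let $\tilde\beta$ minimize $\hat J$ over $\mathcal C$, and let $\beta^*$ minimize $R$. Write $\ell_z(\beta)=\ell(f_\beta(x),y)$ for $z=(x,y)$, and extend $\ell_z$ to a convex $1$-Lipschitz function on the whole space. Interchanging subdifferential and expectation gives subgradients $\zeta_z\in\partial\ell_z(\beta^*)$ with $\langle\mathbb E\zeta_Z,\beta-\beta^*\rangle\ge0$ on $\Theta$. Write

$$\ell_z(\beta)-\ell_z(\beta^*)=\langle\zeta_z,\beta-\beta^*\rangle+b_z(\beta).$$

Then $0\le b_z(\beta)\le4$ and $\mathbb Eb_Z(\beta)\le R(\beta)-R^*$, so $\operatorname{Var}b_Z(\beta)\le4(R(\beta)-R^*)$.

Apply the bounded differences inequality to the norm of the centered empirical mean of $\zeta_Z$. Apply Bernstein's inequality to each $b_Z(\beta)$, and Lemma 2 to each $\hat A(\beta)$. Let $x=kL+r$ and $\omega=\hat R(\beta^*)-R^*$. With probability at least $1-2^{-r}$, all $\beta\in\mathcal C$ satisfy

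$$|\hat J(\beta)-J(\beta)-\omega|\le C\Big(\sqrt{\frac rn}+\sqrt{\frac{(R(\beta)-R^*)x}{n}}+\frac xn+\lambda\sqrt{\frac xm}\Big).$$

Set $\eta=\sqrt{x/m}\le2\sqrt r\,\theta$. Since $\lambda\ge m/n$, we have $x/n\le\lambda\eta^2$. Also $R(\beta)-R^*\le J(\beta)-J^*+\lambda$. For small $c_1$, the last bound is therefore at most

$$C\sqrt{r/n}+C\lambda\eta+\tfrac12\big(J(\beta)-J^*\big).$$

Apply this to $\tilde\beta$ and $\beta_1$, and use $\hat J(\tilde\beta)\le\hat J(\beta_1)$. The offset $\omega$ cancels, giving

$$J(\tilde\beta)-J^*\le3\big(J(\beta_1)-J^*\big)+C\sqrt{r/n}+C\lambda\eta.$$

By (11) and $k^{-1/2}\le\theta$, the right side is at most $C\sqrt r\,\Psi_{\rm cvx}$. ∎
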